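# The Shannon Limit of Level Set Estimation of a Gaussian Random Field Under a Power Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—Level set estimation (LSE) asks for the region in which a random field exceeds a threshold. In this paper, we determine how much power any sensing system needs for LSE over a Gaussian channel as the error tends to zero. The field is stationary and Gaussian on $\mathbb R^d$, with a Matérn-type spectrum of smoothness $\nu$, where $d\ge2$ or $\nu<1$. Bandwidth is unrestricted, and coding may extend over independent snapshots. When sampling consumes no energy, we obtain the exact first-order asymptotics of the minimum power, or equivalently of the rate-distortion function of the level set. They involve one universal constant. For $\nu\ge1$ and the excess-risk error, this constant is evaluated in closed form by reverse water-filling on the level surface. We then consider sensors that neither cooperate nor receive feedback. For every hardware energy per sample, uniform sampling with scalar quantization and distributed coding is within a constant factor of the best centralized system with preassigned sampling points. For free sampling, $\nu\ge1$ and the excess-risk error, the factor can be reduced to an explicit number, which is at most 0.36 dB for planar fields.**

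## I. Introduction

Many sensing systems do not need the values of the field that they monitor. They only need the region where it exceeds a threshold, such as an occupied part of the spectrum or a polluted area. Recovering this region is known as level set estimation (LSE).

Statistical methods and error rates for LSE are studied in [1], [2], and adaptive sensing in [3], [4]. Wang, Wu, Yang, and Lin [5] introduced a total power constraint. They found the error probability of a sensor that samples a Gauss–Markov process uniformly and forwards the amplitudes, and used it to choose the sampling rate. Linear sensor arrays are treated in [6]. These works optimize a given architecture. They do not say how much power the best possible system needs.

That question is a rate-distortion problem. For reconstructing an entire Gaussian field in mean square, it is answered by reverse water-filling [7]–[9]. For other norms, asymptotic constants are known to exist for fractional Brownian motion and for diffusions [10], [11]. For sets with smooth boundaries, the worst-case description length is known up to constant factors [12], [13]. A level set is a non-Gaussian source whose boundary is a random surface, and is fractal when the field is rough. To our knowledge, its exact rate-distortion asymptotics have not been determined.

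Sensor networks raise the further difficulty that each sensor sees only its own samples. With a fixed scalar quantizer, the required rate diverges as the sensors become dense [14], whereas distributed vector quantization keeps it bounded [15], [16]. These results again concern the entire field.

In this paper, we consider Matérn-type Gaussian fields of smoothness $\nu$ on $\mathbb R^d$, with $d\ge2$ or $\nu<1$. We allow unrestricted bandwidth and block coding, and obtain three results as the error tends to zero.

1. For free sampling, Theorem 1 gives the minimum power up to a factor $1+o(1)$, in terms of a constant that depends only on $d$, $\nu$, and the error criterion. Corollary 1 evaluates the constant for $\nu\ge1$ and the excess-risk error of [1], [2]. In the other cases we have no closed form for it.
2. For every hardware energy, Theorem 2 gives the order of the minimum power over all systems with preassigned sampling points. Non-cooperating sensors on a uniform grid attain this order.
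3. For free sampling, $\nu\ge1$, and the excess-risk error, Theorem 3 shows that non-cooperating sensors come within an explicit factor of the Shannon limit. In the plane the factor is at most 0.36 dB.

The main step is to show that the low frequencies of the field can be described near the level set at negligible cost. For $\nu\ge1$, what remains is the coding of the high frequencies along a locally flat surface. Two-stage coding of this kind was used for diffusions by Dereich [11]. Our tree code adapts those of [13], [17]. Companding for a given task appears in [18], and the white-noise test channel for dense sensors in [15], [16].

## II. System Model

We consider a random field $X(x)$, $x\in\mathbb R^d$, whose coordinates may represent space or time.

**Assumptions 1** *The field satisfies the following conditions.*

1) *$X$ is a continuous stationary Gaussian field with zero mean, unit variance, and covariance $(2\pi)^{-d}\int e^{i\omega\cdot x}f(\omega)d\omega$.*

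2) *The density $f$ is continuous and positive, and for some $\nu,c_0>0$,*
$$|\omega|^{2\nu+d}f(\omega)\to c_0\quad\text{as }|\omega|\to\infty.\tag{1}$$

3) *$k:=d-\min(\nu,1)>0$.*

These assumptions hold throughout. They cover all Matérn fields except those with $d=1$ and $\nu\ge1$. The model of [5] has $d=1$ and $\nu=1/2$.

Fix a threshold $\gamma$ and let $Z=X-\gamma$. For $p\ge1$, the error of an estimate $\hat S$ of $\{Z>0\}$ in a cube $Q$ is
$$e(\hat S)=\int_Q\rho\big(Z(x),\mathbb I\{x\in\hat S\}\big)dx,\qquad \rho(z,b)=|z|^{p-1}\,\mathbb I\big\{b\ne\mathbb I\{z>0\}\big\}.\tag{2}$$
The choice $p=1$ gives the symmetric difference used in [5], and $p=2$ gives the excess risk.

A system chooses $Q$ and finitely many sampling points in advance, and observes any number of independent snapshots of $X$. Each sample consumes a hardware energy $E_c\ge0$. The fusion center (FC) is reached through additive Gaussian channels with noise variance $\sigma^2$, which may be used arbitrarily often. *Power* is the expected total energy per snapshot and unit volume, and the error is normalized in the same way.

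Let $P_{\rm c}(D)$ be the infimum of the power at error at most $D$ when one encoder sees all samples. Let $P_{\rm d}(D)\ge P_{\rm c}(D)$ be the infimum when each sampling point has its own encoder and channel, with no cooperation or feedback.

The rate-distortion function of the level set, in nats, is
$$R(D)=\inf\big\{I(X;\hat S)/|Q|:\ \mathbb E\,e(\hat S)\le D|Q|\big\},\tag{3}$$
where the infimum is over cubes and test channels. Separate coding on translated cubes shows that $Q$ may be taken arbitrarily large and that $R$ is convex. We have
$$P_{\rm c}(D)\ge2\sigma^2R(D),\quad\text{with equality if }E_c=0.\tag{4}$$
This is the separation theorem [7], [19]. A channel use of energy $E$ carries at most $E/(2\sigma^2)$ nats, even with feedback, and this efficiency is approached with many uses. The finite-valued encoder supplied by the source coding theorem can be approximated by a function of finitely many samples.

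For $0<r\le1$, define
$$q(r)=\begin{cases}r^\nu,&\nu<1,\\ r\sqrt{\ln(e/r)},&\nu=1,\\ r,&\nu>1,\end{cases}\qquad N(r)=\frac{q(r)}{r^d},\qquad\beta=\frac{k}{p\nu}.\tag{5}$$
Here $q(r)$ is the typical oscillation of $X$ on a cube of side $r$, and $N(r)$ is the typical number of such cubes per unit volume that meet the level surface. The function $q$ is increasing, $q(r)\ge r^\nu$, and $N(Ar)\le A^{-k}N(r)$ for $A\ge1$.

We write $[z]_w$ for $z$ clipped to $[-w,w]$, and $\varphi$ for the standard normal density. The number $b_j$ is $(2\pi)^{-j}$ times the volume of the unit ball in $\mathbb R^j$. Constants $c,C$ and those in $\lesssim,\asymp$ depend only on $f,\gamma,p$.

## III. Multiscale Description of the Level Set

In this section, we collect three tools. Fix an integer $m$ with $m+1>d\nu/k$, so that $m+1>\nu$. All polynomials have degree at most $m$.

For small $r_c\ge0$, let $X^{\rm lo}$ be the part of $X$ with frequencies $|\omega|\le1/r_c$, and let $Z^{\rm lo}=X^{\rm lo}-\gamma$. The value $r_c=0$ gives $X$ itself. For a cube $I$ of side $r\le1$, put $a(r)=r^\nu\min\{1,(r/r_c)^{m+1-\nu}\}$ and
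$$V_I=1+\frac{\operatorname{osc}_IX^{\rm lo}}{q(r)}+\frac{\inf_P\sup_I|X^{\rm lo}-P|}{a(r)},\tag{6}$$
where $P$ runs over polynomials.

**Lemma 1** *We have $\mathbb EV_I\lesssim1$. More generally, let $V-1$ be a seminorm of a centered Gaussian field, with $\mathbb EV\lesssim1$. Let $\zeta$ be centered and jointly Gaussian with the field, with variance in $[1/2,2]$. For fixed $i,j\ge0$, bounded $\vartheta$, and all $\epsilon>0$,*
$$\mathbb E[V^j\mid\zeta=\vartheta]\lesssim1,\qquad\mathbb E\big[V^j\,\mathbb I\{|\zeta-\vartheta|\le\epsilon V^i\}\big]\lesssim\epsilon.\tag{7}$$

*Proof:* Split $X^{\rm lo}$ at frequency $1/r$. By Dudley's bound [20], the expected supremum of the upper part on $I$ is $O(r^\nu)$. By Sobolev embedding on $I$, the expected supremum of a derivative of order $j$ of the lower part is at most $C(\int_{|\omega|\le1/(r\vee r_c)}|\omega|^{2j}f)^{1/2}$. Taylor's formula with $j=1$ and $j=m+1$ gives $\mathbb EV_I\lesssim1$.

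For (7), regress the field on $\zeta$. Jensen's inequality gives $V\le\tilde V+C|\zeta|$, where $\tilde V-1$ is the seminorm of the residual and $\mathbb E\tilde V\lesssim1$. The variable $\tilde V$ is independent of $\zeta$. Both $V$ and $\tilde V$ have bounded moments of every order [20]. On $\{|\zeta-\vartheta|\le1\}$, use $V\lesssim\tilde V$ and the bounded density of $\zeta$. On the complement, the indicator is at most $\epsilon V^i$. ■

The next lemma describes the field finely only where it is close to the threshold.

**Lemma 2** *Let $K\ge2$ and let $r_0\le1$ be dyadic. There is a discrete function $T$ of $X^{\rm lo}$, with entropy $H(T)\lesssim Kq(r_0\vee r_c)/r_0^d$, that specifies a partition of $[0,1]^d$ into dyadic cubes of side at least $r_0$, called leaves. For each leaf $I$ of side $r$, it specifies a polynomial $P_I$ and an integer $1\le M_I\lesssim V_I$ such that*
$$\sup_I|Z^{\rm lo}-P_I|\le M_Ia(r).\tag{8}$$
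*Every leaf has side $r_0$ or is clear, meaning that $\inf_I|P_I|>KM_Iq(r\vee r_c)$.*

*Proof:* For every dyadic cube, take a nearly best polynomial in coordinates rescaled to the unit cube, and round its coefficients to multiples of $a(r)$. This gives (8). Record $(P_I,M_I)$ for the unit cube, and then for the children of each recorded cube that is not clear, down to side $r_0$.

For a child $I'$ of $I$, encode $M_{I'}$ in unary. By (8) and $a(r)\lesssim a(r/2)$, the number of remaining possibilities for $P_{I'}$ is polynomial in $M_I+M_{I'}$. The child therefore costs $O(V_I+V_{I'})$ nats. The root costs $O(1)$ on average.

If $I$ is not clear, then $|Z^{\rm lo}|\lesssim KV_Iq(r\vee r_c)$ at its center. By (7), the children of cubes of side $r$ cost $O(Kq(r\vee r_c)/r^d)$ on average in total. The sum over $r$ is geometric because $k>0$. ■

Our lower bounds use the following decomposition.

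**Lemma 3** *Partition $\mathbb R^d$ into cubic cells of side $\ell\le1$. One can write $X=X_0+\ell^\nu\sum_j\xi_j\psi_j$, where $\psi_j$ is supported in cell $j$, and the $\xi_j$ are independent standard normal variables, independent of $X_0$. Let $\hat S$ be generated from $X$, and let $I_j$ be its information about $\xi_j$ given the realization of $X_0$. Then $\sum_j\mathbb EI_j\le I(X;\hat S)$. Given $X_0$, the expected error in a cell $j$ contained in $Q$ is at least*
$$c\,\ell^{(p-1)\nu}\,v_j\,(c-\sqrt{I_j})_+,\tag{9}$$
*where $v_j\in[0,\ell^d]$ depends only on $X_0$ and $\mathbb Ev_j\gtrsim\ell^{d+\nu}$.*

*Proof:* Let $\psi_j=\psi(\cdot/\ell-j)$, where $\psi$ is a smooth bump that equals its small maximum $c'$ on a central subcube. By (1), the reproducing kernel norm of $X$ is equivalent to the Sobolev norm of order $\nu+d/2$. Rescaling, and then passing to an integer order, gives $\|\ell^\nu\sum a_j\psi_j\|^2\le\sum a_j^2$ for small $c'$. By duality, the covariance of $X$ dominates that of the sum of bumps. This gives the decomposition, with $\operatorname{Var}X_0(x)\in[1/2,1]$. The information inequality follows from independence.

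Let $v_j$ be the volume of the part of the central subcube where $|X_0-\gamma|\le c'\ell^\nu$. When $|\xi_j|>2$, the field $Z$ has the sign of $\xi_j$ there, and $|Z|\ge c'\ell^\nu$. A decision independent of $\xi_j$ errs on this event with probability $\mathbb P(\xi_j>2)$. By Pinsker's inequality, dependence lowers this probability by at most $\sqrt{I_j/2}$. ■

## IV. The Shannon Limit

In this section, we first solve a local coding problem, and then reduce (3) to it.

### A. The Local Problem

Let $W$ be the convolution of white noise with a nonzero, smooth, radial kernel of compact support. Its restrictions to sets at distance at least some $B_0$ are independent. For a continuous function $y$ on $Q_B=[0,B]^d$, define
$$\Phi_\varepsilon(y)=\inf_{\hat S}\Big\{I(W;\hat S)+\frac1\varepsilon\,\mathbb E\int_{Q_B}\rho\big(y/\varepsilon+W,\mathbb I_{\hat S}\big)du\Big\}.\tag{10}$$
Let $\bar\Phi_\varepsilon(y)\ge\Phi_\varepsilon(y)$ be the value obtained with $\hat S=\{y>0\}$. Since $W(u)$ has a density, the expectation in (10) is continuous in $y$, uniformly over $\hat S$. Hence both functionals are continuous, and nearly optimal channels can be chosen measurably in $y$.

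For $\nu\ge1$ and a bounded subset $\Gamma$ of a hyperplane, define
$$\Psi(\Gamma,t)=\inf_{\hat W}\Big\{I(W;\hat W)+t\,\mathbb E\int_\Gamma|W-\hat W|^p\Big\}.$$
Let $\Lambda_W(t)$ be the infimum of $\Psi(\Gamma,t)/|\Gamma|$ over $k$-dimensional cubes. We use this notation for other stationary isotropic fields as well. For convex $\Gamma$,
$$B^{-k}\Psi(B\Gamma,t)\to\Lambda_W(t)|\Gamma|\quad\text{as }B\to\infty.\tag{11}$$
The upper bound follows by covering with cubes. The lower bound follows by packing large cubes at distance $B_0$, on which $W$ is independent. We will also use
$$|u+v|^p\le(1+\eta)^{p-1}|u|^p+(1+1/\eta)^{p-1}|v|^p.\tag{12}$$

**Lemma 4** *Let $\nu\ge1$, and let $y_\varepsilon(u)\to z+G\cdot u$ in $C^1(Q_B)$ as $\varepsilon\to0$, where $G\ne0$. Suppose that $\Pi=\{z+G\cdot u=0\}$ is not a supporting hyperplane of $Q_B$, and put $\Gamma=\Pi\cap Q_B$. Then*
$$\Phi_\varepsilon(y_\varepsilon)\to\Psi\Big(\Gamma,\frac1{p|G|}\Big),\qquad\bar\Phi_\varepsilon(y_\varepsilon)\to\frac{|\Gamma|\,\mathbb E|W(0)|^p}{p|G|}.$$

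*Proof:* Let $v$ be the projection of $u$ on $\Pi$, and let $\xi=y_\varepsilon(u)/\varepsilon$. For small $\varepsilon$ these are coordinates on $Q_B$, with $du/\varepsilon=(1+o(1))\,dv\,d\xi/|G|$ uniformly. Fix $H>0$. For $v$ in the relative interior of $\Gamma$, the range of $\xi$ eventually contains $[-H,H]$, and $u(v,\xi)\to v$ uniformly on this interval. For $v\notin\Gamma$, the range eventually misses $[-H,H]$.

For the upper bound, take a nearly optimal $\hat W$, which may be assumed bounded, and extend it by zero to $\Pi$. Put $\hat S=\{\xi+\hat W(v)>0\}$. The integral of $\rho$ in $\xi$ is at most $C(\sup|\hat W|+\sup_{Q_B}|W|)^p$. For almost every $v$ it tends to $\mathbb I_\Gamma(v)|W(v)-\hat W(v)|^p/p$. Dominated convergence gives the upper bound. The choice $\hat W=0$ gives the limit of $\bar\Phi_\varepsilon$.

For the lower bound, keep only $v\in\Gamma$ and $|\xi|\le H$. Let $b(v,\xi)$ be the indicator of any estimate, extended by zero where it is undefined. This extension, and the replacement of $W(u)$ by $W(v)$, change the expected error by $o(1)$ uniformly in $b$. Define
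$$\hat W(v)=\int_{-H}^Hb(v,\xi)d\xi-H.$$
On one side of $\xi=-[W(v)]_H$, the wrong decisions occupy a length of at least $|[W(v)]_H-\hat W(v)|$. The weight in $\rho$ is at least the distance to this point raised to the power $p-1$. Therefore
$$\int_{-H}^H\rho(\xi+W(v),b)\,d\xi\ge\frac1p\big|[W(v)]_H-\hat W(v)\big|^p.$$
Also $I(W;\hat W)\le I(W;\hat S)$. Let $\varepsilon\to0$, and then let $H\to\infty$ using (12). ■

### B. The Minimum Power

For $\nu>1$, let $G=\nabla X(0)$. For $\nu=1$, let $G\sim\mathcal N(0,c_0b_d\mathbf I_d)$. Let $W^\circ$ be the stationary Gaussian field on $\mathbb R^d$ with spectral density $|\omega|^{-2\nu-d}\mathbb I\{|\omega|>1\}$.

**Theorem 1** *Under Assumptions 1, as $D\to0$,*
$$R(D)\sim C_\star\,N\big(D^{1/(p\nu)}\big),\tag{13}$$
*where*
$$C_\star=\begin{cases}\kappa\,c_0^{d/(2\nu)}\,\varphi(\gamma)^{1+\beta},&\nu<1,\\[2pt] \kappa\,c_0^{k/(2\nu)}\,p^{-\beta}\big(\varphi(\gamma)\,\mathbb E|G|^{1/(1+\beta)}\big)^{1+\beta},&\nu\ge1.\end{cases}\tag{14}$$
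*The constant $\kappa\in(0,\infty)$ depends only on $d,\nu,p$. For $\nu\ge1$, it equals $\lim_{D\to0}D^\beta R^\circ(D)$, where $R^\circ$ is the rate-distortion function per unit area of $W^\circ$ on a hyperplane, under $p$-th power error.*

*In particular, if $E_c=0$, then $P_{\rm c}(D)\sim2\sigma^2C_\star D^{-\beta}$, with an additional factor $\sqrt{p^{-1}\ln(1/D)}$ when $\nu=1$.*

*Proof:* For $\ell\to0$, write $\delta=\ell^\nu$, $q=q(\ell)$, $N=N(\ell)$, $\varepsilon=\delta/q$, and $s=N/\delta^p$. We study the Lagrangian
$$L=\inf_D\{R(D)+sD\}.$$
Fix a small $\eta>0$, and then a large $A$, to be specified in Step 2. Take $r_c=A\ell$. The constants below do not depend on $\eta$, $A$, $W$, or $B$.

*Step 1: Replacing the high frequencies.* Let $W_A$ have spectral density $c_0|\omega|^{-2\nu-d}\mathbb I\{|\omega|>1/A\}$. Approximate the square root of this density in $L^2$ by the Fourier transform of a smooth radial kernel of compact support. This gives a field $W$ as in Section IV-A with $\mathbb E(W-W_A)^2\le\eta^4/4$. Put
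$$Z'=Z^{\rm lo}+\delta W(\cdot/\ell),$$
where $W$ is independent of $X^{\rm lo}$ and is driven by the same white noise as $X-X^{\rm lo}$. By (1), $\mathbb E(Z-Z')^2\le\eta^4\delta^2$ for small $\ell$.

For all $z,z',b$, we have
$$\rho(z,b)\le(1+\eta)^{p-1}\rho(z',b)+|z|^{p-1}\mathbb I\{|z-z'|>\eta|z'|\}.\tag{15}$$
On the event in the last term, $|z|\le2|z-z'|/\eta$. By (7), this term has mean $O(\eta\delta^p)$ for the pair $Z,Z'$, in either order. Let $L'$ be the Lagrangian of $Z'$. A test channel for one field can be composed with the coupling, and this does not increase information. Hence
$$L\le(1+C\eta)L'+C\eta N,\qquad L'\le(1+C\eta)L+C\eta N.\tag{16}$$

*Step 2: The low frequencies are almost free.* Let $y(u)=Z^{\rm lo}(\ell u)/q$. If $X^{\rm lo}$ is known to the FC, the Lagrangian of $Z'$ on $\ell Q_B$ is exactly $\Phi_\varepsilon(y)$. Put $\bar L=\mathbb E\Phi_\varepsilon(y)/(B\ell)^d$. We claim that, for small $\ell$,
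$$\Big(\frac{B}{B+B_0}\Big)^d\bar L\le L'\le(1+C\eta)\bar L+C\eta N.\tag{17}$$
For the first inequality, use $I(Z';\hat S)\ge I(W;\hat S\mid X^{\rm lo})$, and pack a large cube with translates of $\ell Q_B$ at distance $B_0\ell$.

For the second, the choice of $m$ allows an exponent $\varsigma$ with
$$1-k/d<\varsigma<1-\nu/(m+1).$$
Apply Lemma 2 with $K=\ln A$ and $r_0\asymp A^\varsigma\ell$. Then
$$H(T)/N\lesssim A^{d-k-d\varsigma}\ln A,\qquad a(r_0)/\delta\lesssim A^{\nu-(m+1)(1-\varsigma)}.$$
Both tend to zero as $A\to\infty$. Take $A$ large enough that they are at most $\eta^2$ and that $K-1\ge4/\eta$.

Draw $\tilde Z^{\rm lo}$ from the conditional law of $Z^{\rm lo}$ given $T$, using independent randomness. Then $\tilde Z=\tilde Z^{\rm lo}+\delta W(\cdot/\ell)$ has the law of $Z'$. Cover the unit cube by translates of $\ell Q_B$. On each, use a nearly optimal channel for $\tilde Z$ given $\tilde Z^{\rm lo}$. The resulting estimate satisfies
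$$I(Z';\hat S)\le H(T)+I(W;\hat S\mid\tilde Z^{\rm lo}).$$
It remains to bound the last term of (15) for $(z,z')=(Z',\tilde Z)$. Both $Z^{\rm lo}$ and $\tilde Z^{\rm lo}$ satisfy (8) with the same leaves, $P_I$, and $M_I$.

On a leaf of side $r_0$, we have $|Z'-\tilde Z|\lesssim\eta^2\delta\tilde V_I$, where $\tilde V_I$ is (6) for the copy. By (7), these leaves contribute $O(\eta\delta^p)$.

On a clear leaf,
$$|Z'-\tilde Z|\le\tfrac\eta2|\tilde Z^{\rm lo}|,\qquad|\tilde Z^{\rm lo}|\ge(K-1)A^\nu\delta.$$
The event in (15) then forces $|\tilde Z^{\rm lo}|\le2\delta|W|$ and $|Z'|\le5\delta|W|$. The variable $\tilde Z^{\rm lo}$ is independent of $W$ and has a bounded density, and $\mathbb EW^2\lesssim A^{2\nu}$. The contribution is thus at most
$$C\delta^p\,\mathbb E\big[|W|^p\,\mathbb I\{2|W|\ge(K-1)A^\nu\}\big]\lesssim\delta^pA^{p\nu}e^{-c\ln^2A}.$$
This is below $\eta\delta^p$ for large $A$, which proves (17).

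*Step 3: The local limit.* The increments $(X^{\rm lo}(\ell u)-X^{\rm lo}(0))/q$ converge in law in $C^1(Q_B)$ to a field $Y(u)$. Indeed, their covariances converge by (1), and their derivatives of each order have bounded variances. For $\nu<1$, $Y$ has stationary Gaussian increments with spectral density $c_0|\omega|^{-2\nu-d}\mathbb I\{|\omega|\le1/A\}$. For $\nu\ge1$, the variances of derivatives of order two or more tend to zero, and $Y(u)=G\cdot u$.

The regression coefficient of these increments on $X^{\rm lo}(0)$ has $C^1(Q_B)$ norm $O_B(q)$. Thus, conditionally on $Z^{\rm lo}(0)=qz$, the field $y$ converges in law to $z+Y$. Skorokhod's representation of the regression residuals makes the convergence almost sure. The density of $Z^{\rm lo}(0)$ at $qz$ tends to $\varphi(\gamma)$.

By continuity when $\nu<1$, where $\varepsilon=1$, and by Lemma 4 when $\nu\ge1$, the functionals $\Phi_\varepsilon(y)$ and $\bar\Phi_\varepsilon(y)$ converge for almost every $(z,Y)$. Call the limits $\Phi(z,Y)$ and $\bar\Phi(z,Y)$. Since $\int\rho(\xi+w,\mathbb I\{\xi>0\})d\xi=|w|^p/p$,
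$$\frac{\mathbb E\bar\Phi_\varepsilon(y)}{q}\to\frac{\varphi(\gamma)B^d\,\mathbb E|W(0)|^p}{p}=\varphi(\gamma)\int\mathbb E\bar\Phi(z,Y)dz.$$
For $\nu\ge1$, the equality uses $\int|\Gamma|dz=|G|B^d$. The generalized dominated convergence theorem, with dominating functions $\bar\Phi_\varepsilon$, now gives
$$\bar L/N\to\theta_B:=\varphi(\gamma)B^{-d}\int\mathbb E\Phi(z,Y)dz<\infty.\tag{18}$$
Take $B\ge B_0/\eta$. By (16)–(18), the upper and lower limits of $L/N$ are both within $C\eta(1+\theta_B)$ of $\theta_B$. Since $\eta$ is arbitrary, $L/N$ has a finite limit $\theta$, and $\theta_B\to\theta$ as $\eta\to0$.

*Step 4: Identifying the limit.* Let $\nu<1$. The same $A,W,B$ can be used for any two pairs $(f,\gamma)$ with the same $d,\nu,c_0$. By (18), $\theta/\varphi(\gamma)$ depends only on $c_0,d,\nu,p$. Since $s\delta^{p-1}=\ell^{-d}$, (9) shows that each cell contributes at least $c\,\mathbb Ev_j/\ell^d\gtrsim\delta$ to the Lagrangian. Hence $\theta>0$.

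Let $\nu\ge1$. By (11) and dominated convergence,
$$\lim_{B\to\infty}\theta_B=\varphi(\gamma)\,\mathbb E\big[|G|\,\Lambda_W(1/(p|G|))\big].$$
By (12), replacing $W$ with $W_A$ changes this by at most a factor $1+C\eta$ and an additive $C\eta$. Increasing $A$ adds an independent field to $W_A$, and revealing that field to the decoder shows that $\Lambda_{W_A}$ is nondecreasing in $A$. Scaling gives
$$\Lambda_{W_A}(t)=A^{-k}\Lambda_{W^\circ}\big(t\,c_0^{p/2}A^{k+p\nu}\big).$$
Hence $t^{-\beta/(1+\beta)}\Lambda_{W^\circ}(t)$ increases to a limit $\lambda$. Letting $\eta\to0$ and $A\to\infty$, monotone convergence gives
$$\theta=\lambda\,\big(c_0^{p/2}/p\big)^{\beta/(1+\beta)}\,\varphi(\gamma)\,\mathbb E|G|^{1/(1+\beta)}.\tag{19}$$
Thus $\lambda$ is finite. On a hyperplane, $W^\circ$ has spectral density $\asymp(1+|\omega|)^{-2\nu-k}$. The bump decomposition and Pinsker argument of Lemma 3 apply to it, and give $\lambda\ge\Lambda_{W^\circ}(1)>0$.

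*Step 5: Returning to $R$.* Let $R_\ell(x)=R(x\delta^p)/N$. By regular variation of $N(\cdot)$, for every $t>0$,
$$\inf_x\{R_\ell(x)+tx\}\to\theta\,t^{\beta/(1+\beta)}.$$
Since $R_\ell$ is convex, $R_\ell(1)$ is obtained by subtracting $t$ and maximizing over $t$. These concave functions converge locally uniformly, and the limit has an interior maximizer. Therefore
$$R_\ell(1)\to C_\star:=\beta^\beta\big(\theta/(1+\beta)\big)^{1+\beta},$$
which is (13). For $\nu\ge1$, the same argument gives $D^\beta R^\circ(D)\to\beta^\beta(\lambda/(1+\beta))^{1+\beta}$, and (14) follows from (19). For $\nu<1$, replacing $X(x)$ by $X(tx)$ multiplies $c_0$ by $t^{2\nu}$ and $R$ by $t^d$. This fixes the dependence on $c_0$. The last assertion follows from (4). ■

For the excess risk, the problem on the hyperplane is quadratic and can be solved explicitly.

**Corollary 1** *Let $p=2$ and $\nu\ge1$. Put*
$$\alpha=\frac{d-1}{2\nu+d-1},\qquad c_1=\frac{\Gamma(\nu+k/2)}{2\sqrt\pi\,\Gamma(\nu+d/2)}.$$
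*Then*
$$C_\star=\frac{b_k}{2\alpha}\Big(\frac{b_kc_0c_1}{2(1-\alpha)}\Big)^{\beta}\big(\varphi(\gamma)\,\mathbb E|G|^{1-\alpha}\big)^{1+\beta}.\tag{20}$$

*Proof:* Integrating out the normal frequency shows that $W^\circ$ has spectral density $c_1|\omega|^{-2\nu-k}$ on a hyperplane for $|\omega|>1$. For a spectral density $S$ and water level $\vartheta$, reverse water-filling [7], [8] gives rate $(2\pi)^{-k}\int\frac12\ln_+(S/\vartheta)$ and distortion $(2\pi)^{-k}\int\min(S,\vartheta)$. As the cutoff frequency $\omega_0$ grows, these are asymptotic to $b_k\omega_0^k/(2\alpha)$ and $b_kc_1\omega_0^{-2\nu}/(1-\alpha)$. Eliminate $\omega_0$ and substitute in (14). ■

## V. Optimal Uniform Sampling Without Cooperation

In this section, we first identify the order of the optimum sampling density for arbitrary $E_c$. We then refine the resulting system to approach the limit of Corollary 1.

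We use the Berger–Tung theorem [19, Ch. 12]. Suppose that each sensor generates an auxiliary variable from its own sample and private randomness. Then any sum rate above the mutual information between the samples and the auxiliary variables lets the FC approach the error of any estimate based on those variables. Continuous variables are handled by the usual quantization. For deterministic quantizers, this is the Slepian–Wolf theorem.

### A. Optimum Sampling Density

Let $r$ be small and dyadic, and let $C_0$ be a sufficiently large constant. Put
$$t_0=2\big(q(r)/r^\nu\big)^{1/(\nu+2)},\qquad J=\lceil C_0(1+t_0)^{\nu+2}\rceil\asymp q(r)/r^\nu,$$
and define the compander $\chi(t)=\operatorname{sgn}(t)[1-(1+|t|)^{-\nu-2}]$.

**Algorithm 1** Distributed level set estimation

1. Sample $Z$ on the square grid of spacing $r/(m+1)$.
2. Each sensor computes $t=[Z/q(r)]_{t_0}$ and rounds $\chi(t)$ toward zero to a multiple of $1/J$. Call the result $\chi(\hat t)$.
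3. Send the results by Slepian–Wolf coding.
4. In each dyadic cube $I$ of side $r$, the FC fits a polynomial $\hat P_I$ to the values $q(r)\hat t$ by least squares.
5. Output $\{x\in I:\hat P_I(x)>0\}$ in each cube.

**Lemma 5** *The quantized samples $\mathbf c$ in the unit cube satisfy $H(\mathbf c)\lesssim N(r)$. Let $x\in I$, and let $V=V_I$ with $r_c=0$.*

*(i) If $|Z(x)|>C_0q(r)V$, then $Z(x)$ and $\hat P_I(x)$ have the same sign, and both have modulus at least $q(r)$.*

*(ii) Otherwise, $\sup_I|\hat P_I-Z|\lesssim r^\nu V^{\nu+3}$.*

*Proof:* The fit reproduces polynomials and is bounded in the supremum norm, uniformly in $r$. Rounding gives
$$|\hat t-t|\le(1+|t|)^{\nu+3}/J\le(1+|t|)/C_0.$$
In case (i), let $t_x=[Z(x)/q(r)]_{t_0}$, so that $|t_x|\ge2$. Every sample in $I$ satisfies $|\hat t-t_x|\le4|t_x|/C_0$. For large $C_0$, this gives $|\hat P_I/q(r)-t_x|\le|t_x|/2$ on $I$.

In case (ii), $\sup_I|Z|\lesssim q(r)V$. Clipping changes a sample by at most $r^\nu(|Z|/q(r))^{\nu+3}$, and rounding changes it by $O(r^\nu V^{\nu+3})$. The claim follows from (6).

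For the entropy, take $T$ from Lemma 2 with $r_c=0$, $r_0=r$, and $K=2$. Then $H(T)\lesssim N(r)$. In a leaf $I'$ of side $r'$, $T$ confines a sample to an interval of radius $M_{I'}r'^\nu$. The conditional entropy of the quantized sample is at most the expected number of quantizer thresholds in this interval.

The thresholds are uniformly bounded. By (7), a given threshold is counted at scale $r'$ with probability $O(r'^\nu)$. There are at most $2J$ thresholds. In a clear leaf, only those of modulus above $q(r')$ can be counted, and there are at most $2J(q(r)/q(r'))^{\nu+2}$ of them. Summing over dyadic $r'\in[r,1]$, each sample costs at most
$$CJ\sum_{r'}r'^\nu\big(q(r)/q(r')\big)^{\nu+2}\lesssim Jr^\nu\lesssim q(r).$$
There are $O(r^{-d})$ samples, so $H(\mathbf c\mid T)\lesssim N(r)$. ■

**Theorem 2** *Under Assumptions 1, for all small $D$, uniformly in $E_c\ge0$ and $\sigma^2>0$,*
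$$P_{\rm c}(D)\asymp P_{\rm d}(D)\asymp E_c\,D^{-d/(p\nu)}+\sigma^2N\big(D^{1/(p\nu)}\big).\tag{21}$$
*Algorithm 1 attains this order with sampling density $\asymp D^{-d/(p\nu)}$. No preassigned design attains error $D$ with a density of smaller order.*

*Proof:* By Lemma 5, a wrong decision at $x$ implies $|Z(x)|\lesssim r^\nu V^{\nu+3}$. By (7), the error is $O(r^{p\nu})$. The power is $O(E_cr^{-d}+\sigma^2N(r))$. Taking $r^{p\nu}\asymp D$ proves the upper bound.

For the converse, we may repeat any system on translates and assume that $Q$ is large. Apply Lemma 3 to each snapshot with $\ell^{p\nu}=C'D$, where $C'$ is large. A cell with no sampling point has $I_j=0$. If half of the cells were empty, (9) would give an error above $D$. The density is therefore $\gtrsim\ell^{-d}$. The second term of (21) follows from (4) and Theorem 1. ■

For the Gauss–Markov model with $p=1$, (21) reads $E_cD^{-2}+\sigma^2D^{-1}$. By comparison, the error formulas of [5] lead to a power of order $D^{-4}$ for amplitude forwarding.

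### B. The Cost of Not Cooperating

For $p=2$, the multiplier in Lemma 4 calls for a water level proportional to $|G|$. A single sensor knows neither the gradient nor the position of the level surface, but a limiter produces this allocation automatically. The sensors that it does not saturate form a strip of width proportional to $1/|G|$. Averaging across the strip leaves a noise level proportional to $|G|$.

**Theorem 3** *Under Assumptions 1, let $p=2$, $\nu\ge1$, and $E_c=0$. Then*
$$\limsup_{D\to0}\frac{P_{\rm d}(D)}{P_{\rm c}(D)}\le\Theta(\alpha):=\Big[\frac{\pi\alpha}{\sin\pi\alpha}\,(1-\alpha)^\alpha\Big]^{1/(1-\alpha)}.\tag{22}$$
*For $d=2$, we have $\Theta(\alpha)<1.086$, which is below 0.36 dB.*

*Proof:* Use $\delta,q,N,\varepsilon$ as in the proof of Theorem 1, so that $\varepsilon\to0$. Put $w=\sqrt{\delta q}$ and $\tau=N/(2w\delta^2)$.

*Step 1: The system.* On the unit cube, run Algorithm 1 with $r\in[A\ell,2A\ell)$, where $A$ is fixed and large. Its rate is $O(A^{-k}N)$. Add a second grid of spacing $\Delta$. Its sensor $i$ uses the auxiliary variable
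$$U_i=[Z(x_i)]_w+\mathcal N\big(0,1/(\tau\Delta^d)\big),$$
with independent noises. This is equivalent to observing $[Z_\Delta]_w$ in white noise of intensity $1/\tau$, where $Z_\Delta$ is the piecewise constant interpolant. Choose $\Delta$ so small that $\mathbb E\sup|Z_\Delta-Z|^2=o(w\delta^2)$. By Lemma 1, this also holds conditionally on a bounded value of $Z(x)$. We may therefore replace $Z_\Delta$ by $Z$ in the estimates below.

For $0<\mu\le1$, let $U^\mu$ be the observation with noise intensity $1/(\mu\tau)$. The derivative of mutual information with respect to the signal-to-noise ratio is half the minimum mean squared error [21]. Thus, for any estimates $\hat Z_\mu$ based on $(\mathbf c,U^\mu)$,
$$I(X;U\mid\mathbf c)\le\frac\tau2\int_0^1\!\!\int\mathbb E\big([\hat Z_\mu(x)]_w-[Z_\Delta(x)]_w\big)^2dx\,d\mu.\tag{23}$$
One family of estimates will control both the rate and the LSE error.

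*Step 2: The filter.* Let $S(\omega)=c_0c_1|\omega|^{-2\nu-k}$ on $\mathbb R^k$. The functional $(2\pi)^{-k}\int(|1-\hat h|^2S+|\hat h|^2)$ is minimized by $\hat h=S/(1+S)$, with value
$$e_0=b_k(c_0c_1)^\alpha\,\frac{\pi\alpha}{\sin\pi\alpha}.$$
For any $\eta>0$, a value below $e_0+\eta$ is attained by a smooth radial kernel $h$ of compact support with $\int hP=P(0)$ for all polynomials $P$. To construct it, first modify $\hat h$ smoothly so that it equals one near the origin and vanishes near infinity. Then truncate $h$ smoothly, correct its finitely many moments, and average over orthogonal maps. The latter changes tend to zero in the Schwartz topology. They alter $\hat h$ by $o(1)\min(|\omega|^{m+1},1)$, which suffices because $m+1>\nu$.

Let $h_\vartheta$ be $h$ dilated by $\vartheta^{1/(2\nu+k)}$, with its integral preserved. By scaling,
$$(2\pi)^{-k}\int\big(|1-\hat h_\vartheta|^2S+\vartheta|\hat h_\vartheta|^2\big)\le(e_0+\eta)\vartheta^{1-\alpha}.\tag{24}$$

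*Step 3: The estimate and its limit law.* Fix $\mu$ and an interior point $x$, with $x\in I$. Put
$$y(u)=\hat P_I(x+\ell u)/q,\qquad\hat G=\nabla y(0),\qquad F(u)=(Z-\hat P_I)(x+\ell u)/\delta.$$
Let $u^\perp$ be the projection of $u$ on $\hat G^\perp$. Define the weight
$$g(u)=h_{|\hat G|/\mu}(u^\perp)\,\frac{|\hat G|}{2\sqrt\varepsilon}\,\mathbb I\{|y(u)|<\sqrt\varepsilon,\ |\hat G\cdot u|<1\},$$
with $g=0$ if $\hat G=0$. The FC estimates $F(0)$ by
$$\hat F=\frac1{\delta\ell^d}\int_{[0,1]^d}g\Big(\frac{x'-x}{\ell}\Big)\big(dU^\mu(x')-\hat P_I(x')dx'\big).$$
We claim that, conditionally on any sequence of values $Z(x)=o(q)$, the error $\hat F-F(0)$ converges in law to a variable $\mathcal E_\mu$. Its law does not depend on those values, and
$$\mathbb E\,\mathcal E_\mu^2\le(e_0+\eta)\,\mu^{\alpha-1}\,\mathbb E|G|^{1-\alpha}.\tag{25}$$

Let $P_\ell(u)$ be the Taylor polynomial at $u=0$ of $Z^{\rm lo}(x+\ell u)$, with $r_c=\ell$. Put $Y_\ell(u)=(Z(x+\ell u)-P_\ell(u))/\delta$. By (1), dominated convergence of covariances, and Kolmogorov's criterion, $Y_\ell$ converges locally uniformly in law to a Gaussian field $Y_0$. Linear functionals of $Y_0$ that annihilate polynomials have their variances given by the spectral density $c_0|\omega|^{-2\nu-d}$. As in Theorem 1, $\nabla P_\ell(0)/q\to G$ in law, and the higher coefficients of $P_\ell/q$ tend to zero.

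The variables $X(x)$ and $\nabla P_\ell(0)/q$ are independent. For any fixed $c>0$, the variance that they receive from $|\omega|>c/\ell$ tends to zero. The variance that $Y_\ell(u)$ receives from $|\omega|\le c/\ell$ is $O(c^{2(m+1-\nu)})$, locally uniformly in $u$. By the Cauchy–Schwarz inequality, $G$ and $Y_0$ are independent, and conditioning on $X(x)$ does not change these limits.

Under the conditioning, case (ii) of Lemma 5 holds and $V$ is tight. Hence $F-Y_\ell$ is a polynomial with tight coefficients, and $y(u)\to G\cdot u$. On each normal line in the support of $g$, the set $\{|y|<\sqrt\varepsilon\}$ is an interval of length $(2+o(1))\sqrt\varepsilon/|G|$, at distance $o(1)$ from $G^\perp$.

In this strip, $|[Z]_w-\hat P_I|\le\delta|F|$. The limiter saturates only where $|\hat P_I|\ge w-\delta|F|$, which is a vanishing fraction of the strip because $\delta/w\to0$. Since $h$ reproduces polynomials, the signal part of $\hat F-F(0)$ converges to
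$$\int_{G^\perp}h_{|G|/\mu}(v)Y_0(v)dv-Y_0(0).$$
Given $X$, the noise part is centered Gaussian, with variance
$$\frac{\|g\|_2^2}{\mu\tau\delta^2\ell^d}\to\frac{|G|}\mu\,\|h_{|G|/\mu}\|_2^2.$$
Now (24) gives (25).

*Step 4: Rate and error.* Choose $C_A$ so that $|F(0)|\le C_AV^{\nu+3}$ in case (ii) of Lemma 5. Fix a large $v_0$, and put
$$H=C_Av_0^{\nu+3},\qquad\hat Z_\mu(x)=\hat P_I(x)+\delta[\hat F]_H.$$
The FC outputs $\{\hat Z_1>0\}$. We bound the LSE error and the squared error in (23) by considering three events.

In case (i), $Z(x)$ and $\hat Z_\mu(x)$ lie beyond $\pm w$ on the same side, because $w+H\delta<q$ for small $\ell$. Neither error receives a contribution.

In case (ii) with $V>v_0$, we have $|\hat Z_\mu-Z|\le2C_A\delta V^{\nu+3}$. Insert the factor $V/v_0\ge1$ and apply (7). The two contributions are $O_A(\delta^2/v_0)$ and $O_A(w\delta^2/v_0)$.

In case (ii) with $V\le v_0$, the quantity $(\hat Z_\mu-Z)/\delta$ lies between $0$ and $\hat F-F(0)$, and has modulus at most $2H$. Condition on $Z(x)=\delta\xi$, where only $|\xi|\le2H$ matters. By Step 3, the upper limit of the LSE contribution divided by $\delta^2$ is at most
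$$\varphi(\gamma)\int|\xi|\,\mathbb P\big(\mathcal E_1\operatorname{sgn}\xi\le-|\xi|\big)d\xi=\tfrac12\varphi(\gamma)\,\mathbb E\,\mathcal E_1^2.$$
The squared error vanishes unless $|Z(x)|\le w+2H\delta$. Its upper limit, divided by $w\delta^2$, is therefore at most $2\varphi(\gamma)\mathbb E\,\mathcal E_\mu^2$.

For fixed $A$ and $v_0$, both normalized errors are bounded uniformly in $x$, $\mu$, and small $\ell$. The reverse Fatou lemma allows us to integrate these upper limits. Let $\ell\to0$, then $v_0\to\infty$, and finally $A\to\infty$ and $\eta\to0$. With $e_1=\frac12\varphi(\gamma)e_0\mathbb E|G|^{1-\alpha}$, (23) and (25) show that error $(e_1+o(1))\delta^2$ is achievable at sum rate $(e_1/\alpha+o(1))N$. Hence
$$\limsup_{D\to0}\frac{P_{\rm d}(D)}{2\sigma^2N(D^{1/(2\nu)})}\le\frac{e_1^{1+\beta}}{\alpha}.$$
Dividing by (20), and using $\beta=\alpha/(1-\alpha)$, gives (22).

For $d=2$, we have $\alpha\le1/3$. On this range, the derivative of $\ln(\pi\alpha/\sin\pi\alpha)$ is at least $\pi^2\alpha/3$, and that of $-\alpha\ln(1-\alpha)$ is at most $3\alpha$. Thus $\Theta$ is increasing, and $\Theta(\alpha)\le\Theta(1/3)<1.086$. ■

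## VI. Numerical Results

In this section, we evaluate the closed-form results for $p=2$ and $E_c=0$.

Consider the planar Matérn field with covariance $(1+|x|)e^{-|x|}$. It has $\nu=3/2$, $c_0c_1=4$, and $G\sim\mathcal N(0,\mathbf I_2)$. With the constant rounded to three digits, Corollary 1 gives
$$P_{\rm c}(D)\sim0.428\,\sigma^2e^{-2\gamma^2/3}D^{-1/3}.$$
Reconstructing the entire field with mean squared error of order $D$ would take a power of order $D^{-2/3}$.

Table I lists the bound of Theorem 3. The bound decreases as the field becomes smoother.

**Table I.** Asymptotic upper bound on the extra power of non-cooperating sensors.

| | $\nu=1$ | $\nu=3/2$ | $\nu=5/2$ |
|---|---|---|---|
| $d=2$ | 0.36 dB | 0.19 dB | 0.08 dB |
| $d=3$ | 0.91 dB | 0.54 dB | 0.26 dB |

## VII. Conclusions

The minimum power for accurate LSE has been studied for Matérn-type Gaussian fields with $d\ge2$ or $\nu<1$, under unrestricted bandwidth and block coding. For free sampling, its exact asymptotics have been obtained, in closed form for the excess risk with $\nu\ge1$. For any hardware energy, non-cooperating sensors on a uniform grid are order-optimal among systems with preassigned sampling points. In the closed-form case with free sampling, they come within 0.36 dB of the Shannon limit in the plane. The value of $\kappa$ for the symmetric difference error, and whether the factor in (22) is the best possible, remain open.
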